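\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wtgg}{\widetilde{\nabla}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\av}{av}

\title{The Price of Accuracy under Composite Gradient Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $L$-smooth, $\mu$-strongly convex minimization with gradient errors of size at most $\alpha\|\nabla f(x)\|+\delta$. The relative level $\alpha$ is fixed. The absolute level $\delta$ is chosen at each call and costs $\delta^{-\gamma}$, where $\gamma>2$. For fixed $\alpha>0$, known methods reach accuracy $\eps$ at a total price of order $\kappa(\mu\eps)^{-\gamma/2}$, where $\kappa=L/\mu$. We prove that, for $\alpha>0$ below an absolute constant, the optimal dimension-free price is
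\[
\kappa^{\Theta_\gamma(\alpha^{\nu})}(\mu\eps)^{-\gamma/2},\qquad \nu=\frac{2(\gamma-2)}{\gamma+2},
\]
up to a factor depending only on $\alpha$ and $\gamma$. The upper bound is attained by a deterministic method with predetermined coefficients. The lower bound holds for randomized methods that also receive exact function values, in dimension large relative to the number of calls. An exponent of the same order governs smooth convex problems, and also the noise term in the sample complexity under relative bias and noise with a bounded $p$-th moment, $1<p<2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A computed gradient often contains two kinds of error. One can be reduced by more work, for example by refining a mesh or drawing more samples. The other comes from an approximate model or a fixed number format. It scales with the gradient and does not respond to extra work. This paper determines how much the second kind of error raises the total cost of controlling the first.

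The problem is
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\R^n}f(x),
\end{equation}
with a starting point $x^0$ and a known bound $R\geqslant\|x^0-x^*\|$ for a minimizer $x^*$. All norms are Euclidean. We assume
\begin{equation}\label{eq:class}
(\forall x,y)\qquad \frac\mu2\|x-y\|^2\leqslant D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\leqslant\frac L2\|x-y\|^2 .
\end{equation}
Unless stated otherwise, $\mu>0$ and $\kappa=L/\mu$. The goal is a point $\widehat x$ with $f(\widehat x)-f^*\leqslant\eps$.

At each call the method chooses a point $x$ and a tolerance $\delta>0$. The answer $\wtgg f(x)$ satisfies the composite error condition of Vasin, Tyurin and Gasnikov~\cite{vtg}:
\begin{equation}\label{eq:error}
\|\wtgg f(x)-\nabla f(x)\|\leqslant\alpha\|\nabla f(x)\|+\delta .
\end{equation}
The method has no control over $\alpha\in[0,1)$. A run with tolerances $\delta_1,\delta_2,\dots$ has \emph{total price} $\sum_l\delta_l^{-\gamma}$. Throughout,
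\begin{equation}\label{eq:nu}
\gamma>2,\qquad \nu=\frac{2(\gamma-2)}{\gamma+2}\in(0,2).
\end{equation}
For instance, a first-order scheme on a three-dimensional mesh, with work proportional to the number of cells, corresponds to $\gamma=3$. Averaging noise with a bounded $p$-th moment corresponds to $\gamma=p/(p-1)$. The symbols $c_\gamma,C_\gamma$ denote positive constants that depend only on $\gamma$ and may change from line to line.

Accuracy $\eps$ calls for a tolerance of order $\sqrt{\mu\eps}$, so the natural unit of price is $(\mu\eps)^{-\gamma/2}$. We ask how many such units are needed.

Inexact gradient methods go back to~\cite{polyak}; see~\cite{dgn} for a general oracle model and~\cite{vandessel} for tolerance schedules of given methods. Without relative error, Paing and Jacot~\cite{paing} showed that for $\gamma>2$ a randomized multilevel method solves a convex problem at the order of the price of one sufficiently accurate gradient. With relative error, the intermediate method of~\cite{vtg} halves the residual in $\mathcal O(\sqrt\kappa+\alpha^2\kappa)$ calls for $\alpha\leqslant1/3$, down to the level $\mathcal O(\delta^2/\mu)$; see also~\cite{longtails}. Restarting it with geometrically decreasing tolerances gives the price
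\begin{equation}\label{eq:old}
\mathcal O_\gamma\big((\sqrt\kappa+\alpha^2\kappa)(\mu\eps)^{-\gamma/2}\big).
\end{equation}
For fixed $\alpha>0$ we know of no earlier bound that is sublinear in $\kappa$. The lower bound of Vasin and Gasnikov~\cite{vg} counts the calls of linear-span methods. It does not bound the price, because most calls can be cheap.

\medskip
\noindent\textbf{Contributions.} Call a method \emph{dimension-free} if its number of calls is bounded independently of $n$. Let $\rho(\gamma,\alpha)$ be the infimum of all $\rho$ for which some dimension-free randomized method succeeds with probability at least $1/2$ at expected price $\mathcal O_{\gamma,\alpha,\rho}(\kappa^\rho(\mu\eps)^{-\gamma/2})$. Our main result is that, for an absolute constant $\alpha_0>0$,
\begin{equation}\label{eq:main}
\boxed{\;c_\gamma\,\alpha^{\nu}\leqslant\rho(\gamma,\alpha)\leqslant C_\gamma\,\alpha^{\nu}\qquad(0<\alpha\leqslant\alpha_0,\ \gamma>2).\;}
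\end{equation}
The upper bound (Theorem~\ref{th:upper}) replaces the exponent $1$ in~\eqref{eq:old} by one that vanishes with $\alpha$. The lower bound (Theorem~\ref{th:lower}) shows that the phenomenon found in~\cite{paing} does not survive any fixed relative error. Neither randomization nor exact function values change the order of the exponent. For convex problems, the optimal exponent of $1/\eps$ becomes $\gamma+\Theta_\gamma(\alpha^\nu)$. Theorem~\ref{th:heavy} transfers both bounds to biased stochastic gradients with heavy tails. Our constants are large and $\alpha_0$ is small, so we make no claim of practical efficiency.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:method} describes the method and its guarantees. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:heavy} treats heavy-tailed noise. All proofs are in Appendices~\ref{app:misc}--\ref{app:heavy}.

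\section{Recursive proximal averaging method}\label{sec:method}

Relative error is small only where the true gradient is small. A method must therefore reach such points before it pays for accurate answers. Algorithm~\ref{alg} is an inexact proximal point method~\cite{rockafellar} that does this recursively. The function $\textsc{Est}(h,z,a)$ estimates $\nabla f(\prox_{hf}(z))$ from an initial guess $a$. It passes through $K$ proximal problems with halving steps, in the spirit of recursive regularization~\cite{allenzhu,foster}. Each of them is solved by calls to \textsc{Est} at a finer scale.

Let $A\geqslant256$ be the absolute constant fixed in Lemma~\ref{lem:gain}, and put $c_0=1/(144A^2)$. For an integer $K\geqslant1$ define
\begin{equation}\label{eq:params}
\theta=\frac1{AK},\qquad m=\Big\lceil\frac2\theta\ln\frac1\theta\Big\rceil,\qquad
\lambda_t=\frac{\theta(1-\theta)^{m-1-t}}{1-(1-\theta)^m}\quad(0\leqslant t<m).
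\end{equation}
Once the recursion is unfolded, the output of \textsc{Est} is a convex combination $\sum_lw_l\wtgg f(y_l)$ of the oracle answers. The weights $w_l$ do not depend on these answers, so they can be used to set the tolerances in advance.

\begin{algorithm}[ht]
\caption{Recursive Proximal Averaging $(x^0,R,\mu,L,\eps,K)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Set} $H=3/\mu$ and $r_k=(4/3)^{N-k}\sqrt{\eps/(2\mu)}$, with the least integer $N\geqslant0$ giving $r_0\geqslant R$.
\State \textbf{Set} $Z=\sum_lw_l^{\gamma/(\gamma+2)}$, where $w_l$ are the weights of $\textsc{Est}(H,\cdot,\cdot)$.
\For{$k=0,\dots,N$}
\State $x^{k+1}=x^k-H\,\textsc{Est}(H,x^k,0)$, using the tolerances $\delta_l=\dfrac{r_k\,w_l^{-1/(\gamma+2)}}{2AH\sqrt{KZ}}$.
\EndFor
\State \textbf{Output:} $\widehat x=\sum_lw_ly_l$, over the query points $y_l$ of round $N$.
\Statex
\Function{Est}{$h,z,a$}
\State \textbf{if} $ALh\leqslant1$ \textbf{then return} $\wtgg f(z-ha)$.
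\State $h_i=2^{-i}h$, \quad $z_0=z$, \quad $s_0=\textsc{Stage}(h_0,z_0,a)$.
\For{$i=1,\dots,K-1$}
\State $z_i=z_{i-1}-h_{i-1}s_{i-1}+h_is_0$, \quad $s_i=\textsc{Stage}(h_i,z_i,s_0)$.
\EndFor
\State \Return $\frac1K\sum_{i<K}s_i$.
\EndFunction
\Statex
\Function{Stage}{$h,z,a_0$}
\For{$t=0,\dots,m-1$}
\State $\widehat v_t=\textsc{Est}(\theta h,\ z-(1-\theta)ha_t,\ a_t)$, \quad $a_{t+1}=(1-\theta)a_t+\theta\widehat v_t$.
\EndFor
\State \Return $\sum_{t<m}\lambda_t\widehat v_t$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $f$ satisfy~\eqref{eq:class} with $\mu>0$, let the answers satisfy~\eqref{eq:error}, and let $\gamma>2$ and $K\alpha^2\leqslant c_0$. Then Algorithm~\ref{alg} returns $\widehat x$ with $f(\widehat x)-f^*\leqslant\eps$ at a total price of at most
\begin{equation}\label{eq:upper}
C_\gamma\,K^{2+\gamma/2}\,\kappa^{C_\gamma K^{-\nu/2}}\,(\mu\eps)^{-\gamma/2}.
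\end{equation}
It makes $\mathcal O\big(K^3\kappa^2\ln(2+\mu R^2/\eps)\big)$ calls. In particular, for $0<\alpha\leqslant\alpha_0:=\sqrt{c_0}$ and $K=\lfloor c_0/\alpha^2\rfloor$, the price is at most
\[
C_\gamma\,\alpha^{-\gamma-4}\,\kappa^{C_\gamma\alpha^\nu}\,(\mu\eps)^{-\gamma/2}.
\]
\end{theorem}

The errors may be chosen adversarially, with knowledge of the whole run. The main difficulty is that a bound on their \emph{size} deteriorates at every level of the recursion. We instead bound the weighted \emph{variance} of the true gradients by $\mathcal O(K)$ times the weighted variance of the errors, plus an initial term. Variances split exactly over the levels, so this factor does not grow with the depth. A small-gain argument, as in the control-theoretic analysis of gradient methods~\cite{lessard}, then absorbs the relative error.

For convex objectives we use the regularization of~\cite{vtg}.

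\begin{theorem}\label{th:convex}
Let $f$ satisfy~\eqref{eq:class} with $\mu=0$, let the answers satisfy~\eqref{eq:error} with $0<\alpha\leqslant\alpha_0$, and let $\gamma>2$. Apply Algorithm~\ref{alg} to $f(x)+\frac{\eps}{2R^2}\|x-x^0\|^2$, with accuracy $\eps/2$ and $K=\lfloor c_0/\alpha^2\rfloor$. Then $f(\widehat x)-f^*\leqslant\eps$, and the total price is at most
\[
C_\gamma\,\alpha^{-\gamma-4}\Big(1+\frac{LR^2}\eps\Big)^{C_\gamma\alpha^\nu}\Big(\frac R\eps\Big)^{\gamma}.
\]
\end{theorem}

\section{Lower bound}\label{sec:lower}

The next result makes no linear-span assumption and does not restrict the query points.

\begin{theorem}\label{th:lower}
Let $\gamma>2$, $0<\alpha<1$, $L\geqslant9\mu>0$, $\eps>0$ and $N\geqslant1$, and let $n$ be sufficiently large in terms of these parameters. Consider any randomized method on $\R^n$ that makes at most $N$ calls and receives the exact value $f(x)$ with each answer. There are a function $f$ satisfying~\eqref{eq:class} with $\|x^0-x^*\|\leqslant\sqrt{8\eps/\mu}$, and an oracle satisfying~\eqref{eq:error}, with the following property. With probability at least $3/4$, either $f(\widehat x)-f^*>\eps$ or the total price is at least
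\begin{equation}\label{eq:lower}
(\kappa/9)^{c_\gamma\alpha^\nu}\,(32\mu\eps)^{-\gamma/2}.
\end{equation}
The oracle is a fixed map of $(x,\delta)$.
\end{theorem}

A method that succeeds with probability at least $1/2$ thus pays~\eqref{eq:lower} with probability at least $1/4$. Together with Theorem~\ref{th:upper}, this proves~\eqref{eq:main}. For convex problems with $LR^2\geqslant72\eps$, the choice $\mu=8\eps/R^2$ gives the lower bound
\[
\Big(\frac{LR^2}{72\eps}\Big)^{c_\gamma\alpha^\nu}\Big(\frac R{16\eps}\Big)^\gamma ,
\]
whose excess exponent has the same order as in Theorem~\ref{th:convex}.

In the hard instance, the price paid so far acts as time, and coordinates become known at prescribed times. The main building block is a convex function that acts as a clock (Lemma~\ref{lem:clock}). It spans $\mathcal O(J)$ dyadic scales. At every point the method can reach, its gradient has mass of order $J$, spread over $\mathcal O(J)$ time windows. Long windows are few, so they share a direction of descent. Short windows make the gradient large enough for the relative error to conceal one more descent direction. Composing the clock with copies of a hard instance multiplies the price, in units of $(\mu\eps)^{-\gamma/2}$, by $c_\gamma J^{1+\gamma/2}\alpha^{\gamma-2}$. This is a gain once $J$ is a large multiple of $\alpha^{-\nu}$, and the composition can be repeated about $(\ln\kappa)/J$ times.

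The final embedding uses standard tools: smoothing by infimal convolution~\cite{guzman} and a random rotation~\cite{woodworth,carmon}.

\begin{remark}
The two theorems also locate the transition when $\alpha$ depends on $\kappa\geqslant9$. If $\alpha\leqslant c_\gamma(\ln\kappa)^{-1/\nu}$, then~\eqref{eq:upper} with $K=\lceil(\ln\kappa)^{2/\nu}\rceil$ exceeds $(\mu\eps)^{-\gamma/2}$ only by a polylogarithmic factor in $\kappa$. If $\alpha\geqslant(\ln\kappa)^{-1/\nu+\eta}$ for a fixed $\eta\in(0,1/\nu)$, then~\eqref{eq:lower} rules out every polylogarithmic factor.
\end{remark}

\section{Heavy-tailed noise with relative bias}\label{sec:heavy}

Suppose now that each call returns an independent sample $G(x)$ with
\begin{equation}\label{eq:stoch}
\|\E G(x)-\nabla f(x)\|\leqslant\alpha\|\nabla f(x)\|,\qquad \E\|G(x)-\E G(x)\|^p\leqslant\sigma^p .
\end{equation}
This bias condition is standard in the analysis of biased stochastic gradient descent~\cite{ajalloeian}. For $\alpha=0$, the noise term in the sample complexity is $(\sigma^2/(\mu\eps))^{p/(2p-2)}$ up to logarithms, with no power of $\kappa$~\cite{sadiev}.

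\begin{theorem}\label{th:heavy}
Let $1<p<2$, $\sigma>0$ and $\gamma=p/(p-1)$, so that $\nu=2(2-p)/(3p-2)$. Consider functions satisfying~\eqref{eq:class} with $\mu>0$, and oracles satisfying~\eqref{eq:stoch}.
\begin{enumerate}
\item[(i)] For $0<\alpha\leqslant\alpha_0$, one can achieve $\E f(\widehat x)-f^*\leqslant\eps$ with a number of samples at most
\[
C_\gamma\,\alpha^{-\gamma-4}\,\kappa^{C_\gamma\alpha^\nu}\Big(\frac{\sigma^2}{\mu\eps}\Big)^{\gamma/2}+\mathcal O\Big(\alpha^{-6}\kappa^2\ln\Big(2+\frac{\mu R^2}\eps\Big)\Big).
\]
\item[(ii)] Let $0<\alpha<1$ and $\kappa\geqslant9$, and let $n$ be sufficiently large. For every randomized method that uses at most
\[
c_\gamma\,(\ln\kappa)^{-\gamma}\,\kappa^{c_\gamma\alpha^\nu}\Big(\frac{\sigma^2}{\mu\eps}\Big)^{\gamma/2}
\]
samples, there is an instance with $\|x^0-x^*\|\leqslant\sqrt{8\eps/\mu}$ on which $f(\widehat x)-f^*>\eps$ with probability at least $3/4$.
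\end{enumerate}
\end{theorem}

\section*{AI Use Statement}

The results, proofs and text of this paper were produced by an AI system. The proofs have not been formally verified.

\appendix

\section{Auxiliary lemmas}\label{app:misc}

We use two standard facts~\cite{hul,rockafellar}. First, for convex $f$ the map $z\mapsto z-\prox_{hf}(z)$ is nonexpansive, and under~\eqref{eq:class} the map $\prox_{hf}$ is $(1+h\mu)^{-1}$-Lipschitz. Second, let $\Psi$ be convex, differentiable and nondecreasing in each variable, and let $F_e$ be finite convex functions. Then $\Psi((F_e)_e)$ is convex, and its subgradients are the vectors $\sum_e(\partial_e\Psi)\,g^e$ with $g^e\in\partial F_e$.

\begin{lemma}\label{lem:three}
For convex differentiable $f$ and any $U,u,y$,
\[
D(U,y)\leqslant D(u,y)+\langle\nabla f(y)-\nabla f(U),u-U\rangle .
\]
\end{lemma}
\begin{proof}
The right side minus the left side equals $D(u,U)\geqslant0$.
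\end{proof}

\begin{lemma}\label{lem:squares}
If $\langle b-a,b-c\rangle\leqslant0$, then $\|b\|^2\leqslant\|a\|^2+\|c\|^2$.
\end{lemma}
\begin{proof}
We have $2\langle b-a,b-c\rangle=\|b\|^2-\|a\|^2-\|c\|^2+\|b-a-c\|^2$.
\end{proof}

\section{Proofs for the recursive method}\label{app:upper}

In this appendix, $\lesssim$ hides an absolute constant that does not depend on $A$ or $K$.

Consider one execution of $\textsc{Est}(h,z,a)$, with query points $y_l$, weights $w_l$, true gradients $g_l=\nabla f(y_l)$ and answers $g_l+e_l$. Put
\[
\bar g=\sum_lw_lg_l,\qquad \bar e=\sum_lw_le_l,\qquad \bar D(u)=\sum_lw_lD(u,y_l),
\]
\[
\mathcal V_g=\sum_lw_l\|g_l-\bar g\|^2,\qquad \mathcal V_e=\sum_lw_l\|e_l-\bar e\|^2 .
\]
The output is $\widehat v=\bar g+\bar e$. Let $u=\prox_{hf}(z-h\bar e)$ and $v=\nabla f(u)+\bar e$, so that $u+hv=z$. The final and initial errors of the execution are
\[
M=\|\widehat v-v\|^2+\bar D(u)/h,\qquad I=\|a-v\|^2 .
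\]
Replacing $f$ by $f+\langle c,\cdot\rangle$ and every $e_l$ by $e_l-c$ leaves the answers unchanged. It also leaves $u,v,M,I,\mathcal V_g,\mathcal V_e$ unchanged, for this execution and for all nested ones. We call this \emph{shift invariance}. Lemmas~\ref{lem:stage} and~\ref{lem:gain} hold for every convex $L$-smooth $f$ and for arbitrary error vectors.

\begin{lemma}\label{lem:stage}
Let $s=\textsc{Stage}(h,z,a_0)$, $U=\prox_{hf}(z)$ and $V=\nabla f(U)$. Mark the quantities of the $t$-th nested execution by the index $t$. Then
\begin{multline}\label{eq:stage}
\|s-V\|^2+\sum_t\lambda_t\Big(\frac{\bar D_t(U)}h+\theta I_t+\theta\|\widehat v_t-V\|^2\Big)\\
\lesssim\theta^2\|a_0-V\|^2+\sum_t\lambda_t\big(\theta M_t+\|\bar e_t\|^2\big).
\end{multline}
\end{lemma}
\begin{proof}
Subtract $V$ from each of $s,a_t,\widehat v_t,v_t,\bar g_t$ and keep the same names. Since $z=U+hV$, we then have $u_t-U=-h((1-\theta)a_t+\theta v_t)$. Average Lemma~\ref{lem:three} over the queries of the $t$-th execution and use $\bar D_t(u_t)\leqslant\theta hM_t$. This gives
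\[
(1-\theta)\langle\bar g_t,a_t\rangle\leqslant\theta M_t-\theta\langle\bar g_t,v_t\rangle-\bar D_t(U)/h .
\]
Because $\bar g_t=\widehat v_t-\bar e_t$ and $\|\widehat v_t-v_t\|^2\leqslant M_t$, Young's inequality gives
\[
\langle\bar g_t,v_t\rangle\geqslant\tfrac34\|\widehat v_t\|^2-\tfrac32\big(\|\bar e_t\|^2+M_t\big),\qquad
2\langle\bar e_t,a_t\rangle\leqslant\tfrac12\|a_t\|^2+2\|\bar e_t\|^2 .
\]
Insert these three bounds into
\[
\|a_{t+1}\|^2=(1-\theta)^2\|a_t\|^2+2\theta(1-\theta)\langle\bar g_t+\bar e_t,a_t\rangle+\theta^2\|\widehat v_t\|^2 .
\]
As $\theta\leqslant1/2$, we obtain
\[
\|a_{t+1}\|^2+\theta\Big(\frac{\|a_t\|^2}4+\frac\theta2\|\widehat v_t\|^2+\frac{2\bar D_t(U)}h\Big)
\leqslant(1-\theta)\|a_t\|^2+5\theta\big(\theta M_t+\|\bar e_t\|^2\big).
\]
Multiply by $(1-\theta)^{m-1-t}$ and sum over $t$. Since $(1-\theta)^m\leqslant\theta^2$, the quantity
\[
\|a_m\|^2+\sum_t\lambda_t\big(\|a_t\|^2+\theta\|\widehat v_t\|^2+\bar D_t(U)/h\big)
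\]
is bounded by a constant times the right side of~\eqref{eq:stage}. To finish, use
\[
s=\frac{a_m-(1-\theta)^ma_0}{1-(1-\theta)^m},\qquad I_t\leqslant3\big(\|a_t\|^2+\|\widehat v_t\|^2+M_t\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gain}
There is an absolute constant $A\geqslant256$ such that every execution of \textsc{Est} satisfies
\begin{equation}\label{eq:gain}
M+\frac{\mathcal V_g}A\leqslant AK\,\mathcal V_e+\frac IA .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on the depth of the recursion. If $ALh\leqslant1$, there is one query $y=z-ha$, with $y-u=h(v-a)$ and $\widehat v-v=\nabla f(y)-\nabla f(u)$. Both variances vanish, and $M\leqslant(L^2h^2+Lh/2)I\leqslant I/A$.

Now let $ALh>1$. By shift invariance we may assume $\bar e=0$. Put $U_i=\prox_{h_if}(z_i)$ and $V_i=\nabla f(U_i)$, so that $(u,v)=(U_0,V_0)$. Index the directly nested executions by $(i,t)$, and let $\av$ denote the average over them with weights $\lambda_t/K$. Define
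\[
\mathcal B=\av\|\bar e_{it}\|^2,\qquad \mathcal G=\av\|\bar g_{it}-\bar g\|^2,\qquad Q=\theta^2I+\frac{\av M_{it}}A+K\mathcal B .
\]
The variances split as
\begin{equation}\label{eq:split}
\mathcal V_e=\mathcal B+\av\mathcal V_{e,it},\qquad \mathcal V_g=\mathcal G+\av\mathcal V_{g,it}.
\end{equation}
Let $X$ be the sum of the left sides of~\eqref{eq:stage} over the $K$ stages.

\emph{The errors of the stages add in squares.} Put $W_i=V_i-s_0$. By the definition of $z_i$,
\begin{equation}\label{eq:drift}
U_i-U_{i-1}=h_i\big(2(V_{i-1}-s_{i-1})-W_i\big).
\end{equation}
Monotonicity of $\nabla f$ gives $\langle W_i-W_{i-1},U_i-U_{i-1}\rangle\geqslant0$. By Lemma~\ref{lem:squares},
\[
\|W_i\|^2\leqslant\|W_{i-1}\|^2+4\|V_{i-1}-s_{i-1}\|^2 .
\]
Hence $\|W_i\|^2\leqslant5X$ for all $i$. Summing~\eqref{eq:stage} over the stages now gives $X\lesssim Q+K\theta^2X$. Since $K\theta^2\leqslant A^{-2}$, we get $X\lesssim Q$ when $A$ is large enough. Using~\eqref{eq:drift} and $\sum_ih_i\leqslant2h$, we conclude that for every $i$,
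\begin{equation}\label{eq:close}
\|V_i-v\|^2+\|s_i-v\|^2+\|U_i-u\|^2/h^2\lesssim Q .
\end{equation}

\emph{Bounds at the present level.} The mean true gradient of stage $i$ is $\bar g_i=s_i-\sum_t\lambda_t\bar e_{it}$. The last sum has squared norm at most $K\mathcal B$, so $\|\bar g_i-v\|^2\lesssim Q$. Lemma~\ref{lem:three} and~\eqref{eq:close} give
\[
\sum_t\lambda_t\bar D_{it}(u)\leqslant h_iX+\langle\bar g_i-v,U_i-u\rangle\lesssim hQ .
\]
Averaging over $i$ and using~\eqref{eq:close} again, we find $M\lesssim Q$. Next, the definition of $X$ gives
\[
\av I_{it}+\av\|\widehat v_{it}-V_i\|^2\leqslant\frac X{K\theta}=AX .
\]
Finally, $\bar g_{it}-v=(\widehat v_{it}-V_i)+(V_i-v)-\bar e_{it}$, so $\mathcal G\leqslant\av\|\bar g_{it}-v\|^2\lesssim AQ$. Altogether,
\[
M+\frac{\mathcal G+\av I_{it}}A\leqslant CQ
\]
with an absolute constant $C$ that does not depend on $A$.

\emph{Closing the induction.} Enlarge $A$ so that $A\geqslant C$. By~\eqref{eq:split} and the induction hypothesis,
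\begin{align*}
M+\frac{\mathcal V_g}A&\leqslant M+\frac{\mathcal G+\av I_{it}}A-\av M_{it}+AK\av\mathcal V_{e,it}\\
&\leqslant AQ-\av M_{it}+AK\av\mathcal V_{e,it}=A\theta^2I+AK\,\mathcal V_e .
\end{align*}
Since $A\theta^2\leqslant1/A$, this is~\eqref{eq:gain}.
\end{proof}

\begin{lemma}\label{lem:round}
Assume~\eqref{eq:class} with $\mu>0$, and let $K\alpha^2\leqslant c_0$. Suppose that the errors in $\widehat v=\textsc{Est}(H,z,0)$ satisfy $\|e_l\|\leqslant\alpha\|g_l\|+d_l$. Put $r=\|z-x^*\|$ and $\Delta^2=\sum_lw_ld_l^2$. Then
\[
\|z-H\widehat v-x^*\|\leqslant\frac r2+\frac{AH\sqrt K\Delta}4,\qquad
f\Big(\sum_lw_ly_l\Big)-f^*\leqslant\mu\big(r^2+A^2H^2K\Delta^2\big).
\]
\end{lemma}
\begin{proof}
Let $v^*=(z-\prox_{Hf}(z))/H$, $S_g=\sum_lw_l\|g_l\|^2$ and $S_e=\sum_lw_l\|e_l\|^2$. Nonexpansiveness gives $\|v^*\|\leqslant r/H$ and $\|v-v^*\|^2\leqslant\|\bar e\|^2\leqslant S_e$. By~\eqref{eq:gain} with $I=\|v\|^2$,
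\[
S_g\leqslant\mathcal V_g+3\big(M+\|v\|^2+S_e\big)\leqslant(A^2K+3)S_e+4\|v\|^2\leqslant2A^2KS_e+8\|v^*\|^2 .
\]
On the other hand, $S_e\leqslant2\alpha^2S_g+2\Delta^2$. As $8A^2K\alpha^2\leqslant1$, these two inequalities yield
\[
S_g\leqslant8A^2K\Delta^2+16\|v^*\|^2,\qquad S_e\leqslant4\Delta^2+32\alpha^2\|v^*\|^2 .
\]
A second use of~\eqref{eq:gain} gives
\[
\|\widehat v-v^*\|^2\leqslant2M+2S_e\leqslant3AKS_e+\frac4A\|v^*\|^2\leqslant12AK\Delta^2+\frac{16}A\|v^*\|^2 .
\]
Since $A\geqslant256$ and $\|z-Hv^*-x^*\|\leqslant r/4$, the first claim follows. For the second, use Jensen's inequality and $f(y_l)-f^*\leqslant\|g_l\|^2/(2\mu)$. They bound the residual by $S_g/(2\mu)$, and it remains to substitute $H=3/\mu$.
\end{proof}

\begin{lemma}\label{lem:count}
The execution $\textsc{Est}(H,\cdot,\cdot)$ makes $\mathcal O(K^3\kappa^2)$ calls, and
\[
Z^{1+\gamma/2}\leqslant C_\gamma K^2\kappa^{C_\gamma K^{-\nu/2}}.
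\]
\end{lemma}
\begin{proof}
Let $b=\gamma/(\gamma+2)\in(1/2,1)$, so that $2b-1=\nu/2$. Then
\[
\sum_t\Big(\frac{\lambda_t}K\Big)^b\leqslant\frac{(2\theta/K)^b}{1-(1-\theta)^b}\leqslant\frac{(2\theta/K)^b}{b\theta}\leqslant\eta:=4AK^{-\nu/2}.
\]
Let $Z_j$ be the largest value of $\sum_lw_l^b$ over steps $h$ with $ALh\leqslant2^j$. Thus $Z_j=1$ for $j\leqslant0$. The nested steps in stage $i$ are at most $2^{-i-1}h$, and $\eta K\geqslant1$. So for $j\geqslant1$,
\[
Z_j\leqslant\eta K+\eta\sum_{1\leqslant i<j}Z_i,\qquad\text{and hence}\qquad Z_j\leqslant\eta K(1+\eta)^{j-1}.
\]
With $j=\lceil\log_2(3A\kappa)\rceil$ we get $Z\leqslant\eta K(3A\kappa)^{2\eta}$. The stated bound follows from $\eta\leqslant4A$ and $(1-\nu/2)(1+\gamma/2)=2$.

If $ALh>1$, the number of calls is at most $2Km(ALh)^2$. Indeed, by induction it is at most $Km(1+\frac83m\theta^2(ALh)^2)$, and $m\theta^2\leqslant3/8$. The last inequality also gives $m=\mathcal O(K^2)$.
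\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We prove slightly more: the right side of~\eqref{eq:error} may contain an additional fixed term $\bar\delta\leqslant\sqrt{2c_0\mu\eps/K}=r_N/(2AH\sqrt K)$.

In round $k$ the tolerances satisfy
\[
\Big(\sum_lw_l\delta_l^2\Big)^{1/2}=\frac{r_k}{2AH\sqrt K},\qquad
\sum_l\delta_l^{-\gamma}=\Big(\frac{2AH\sqrt K}{r_k}\Big)^\gamma Z^{1+\gamma/2}.
\]
Thus Lemma~\ref{lem:round} applies with $d_l=\delta_l+\bar\delta$ and $AH\sqrt K\Delta\leqslant r_k$. By induction, $\|x^k-x^*\|\leqslant r_k$. In the last round, $f(\widehat x)-f^*\leqslant2\mu r_N^2=\eps$.

The prices of the rounds form a geometric progression with ratio $(4/3)^\gamma$. Lemma~\ref{lem:count} now gives~\eqref{eq:upper} and the bound on the number of calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Let $\mu=\eps/R^2$ and $f_\mu=f+\frac\mu2\|\cdot-x^0\|^2$. It is shown in~\cite[Appendix~B]{vtg} that the minimizer of $f_\mu$ lies within distance $R$ of $x^0$, and that for all $x$,
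\[
f(x)-f^*\leqslant f_\mu(x)-\min f_\mu+\mu R^2/2,\qquad \|\nabla f(x)\|\leqslant\|\nabla f_\mu(x)\|+\mu R .
\]
So $\wtgg f(x)+\mu(x-x^0)$ satisfies~\eqref{eq:error} for $f_\mu$, with the additional term $\bar\delta=\alpha\mu R\leqslant\sqrt{c_0\mu\eps/K}$. The previous proof allows this term at accuracy $\eps/2$.
\end{proof}

\section{Proofs for the lower bound}\label{app:lower}

\subsection{A convex clock}

Fix an integer $J\geqslant1$. Let $\mathcal E$ consist of the pairs $e=(\ell,i)$ with $\ell\in\{1,2^{-1},\dots,2^{-J}\}$, $i\in\mathbb Z$ and $-2\leqslant i\ell\leqslant1$. We call $e$ a \emph{window} of scale $\ell_e=\ell$. It opens at time $T_e^-=(i-1)\ell$ and closes at time $T_e^+=(i+11)\ell$. There are at most $4/\ell$ windows of scale $\ell$.

\begin{lemma}\label{lem:clock}
There are an absolute constant $\Gamma$ and a convex differentiable $\Psi:\R^{\mathcal E}\to\R$ whose gradient $q=\nabla\Psi(\zeta)$ has the following properties.
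\begin{enumerate}
\item[(a)] For every $\zeta$, we have $q\geqslant0$ and $J/2\leqslant\sum_eq_e\leqslant J$.
\item[(b)] Let $0\leqslant T<1$. Suppose that $\zeta_e\leqslant1$ for all $e$, and $\zeta_e\geqslant-1$ whenever $T_e^+>T$. Then $|\Psi(\zeta)|\leqslant12\Gamma^J$. Moreover, $q$ has at most $4J$ nonzero entries, each is at most $4$, and $q_e=0$ whenever $T_e^->T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let $P$ be the set of $\pi=(\pi^0,\dots,\pi^{J-1})$ with $\pi^j\in\R_+^{\mathcal E}$ and $m_j:=\sum_e\pi^j_e\leqslant1$. For $\pi\in P$ define
\[
\tau_0=-2,\qquad\omega_0=1,\qquad\tau_{j+1}=\tau_j+\omega_j,\qquad\omega_{j+1}=2^{1-2m_j}\omega_j .
\]
Fix a smooth function $\beta\geqslant0$ that vanishes outside $(-1,1)$ and whose integer translates sum to $1$. For $e=(\ell,i)$ put
\[
\chi^j_e=\beta\big(\log_2(\omega_j/\ell)\big)\,\beta(\tau_j/\ell-i).
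\]
This is a smooth function of $m_0,\dots,m_{j-1}$. For each $j$, at most four of the $\chi_e^j$ are nonzero. Also $\sum_e\chi^j_e\leqslant1$, with equality if $(\tau_j,\omega_j)\in[-2,1]\times[2^{-J},1]$. If $\chi_e^j>0$, then
\begin{equation}\label{eq:active}
|\tau_j-i\ell|<\ell,\quad\ell/2<\omega_j<2\ell,\qquad\text{so}\qquad T_e^-<\tau_j,\quad T_e^+>\tau_j+5\omega_j .
\end{equation}
With $\Gamma_j=\Gamma^{J-j}$, define on $P$
\[
\phi(\pi)=\sum_{j<J}\Gamma_j\Big(\frac{\|\pi^j\|^2}2+\frac{m_j^2}2-5m_j+8\sum_e(\pi^j_e-\chi^j_e)_+\Big),
\]
and set
\begin{equation}\label{eq:psi}
\Phi_\zeta(\pi)=\sum_j\langle\zeta,\pi^j\rangle-\phi(\pi),\qquad
\Psi(\zeta)=\max\Big\{\Phi_\zeta(\pi):\ \pi\in P,\ \sum_jm_j\geqslant\frac J2\Big\}.
\end{equation}

\emph{Step 2: $\phi$ is strongly convex.} Differentiate along a segment in $P$, and let $Y_j=\sum_{l<j}2^{j-l}|\dot m_l|$. The function $\log_2\omega_j=\sum_{l<j}(1-2m_l)$ is affine, with derivative at most $2Y_j$ in absolute value. Also $\tau_j=-2+\sum_{i<j}\omega_i$ and $\omega_i\leqslant2^{j-i}\omega_j$. Hence
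\[
|\dot\tau_j|\leqslant2Y_j\omega_j,\qquad|\ddot\tau_j|\leqslant2Y_j^2\omega_j .
\]
Only the at most four windows satisfying~\eqref{eq:active} have nonzero derivatives of $\chi_e^j$. So, for an absolute constant $C$,
\[
\sum_e|\dot\chi_e^j|\leqslant CY_j,\qquad\sum_e|\ddot\chi_e^j|\leqslant CY_j^2\leqslant C\sum_{l<j}8^{j-l}\dot m_l^2 ,
\]
where the last step is the Cauchy--Schwarz inequality. Choose $\Gamma\geqslant16$ with $8C\sum_{k\geqslant1}(8/\Gamma)^k\leqslant1$. Then
\[
8\sum_j\Gamma_j\sum_e|\ddot\chi_e^j|\leqslant\sum_l\Gamma_l\dot m_l^2 .
\]
Along the segment, $(\pi_e^j-\chi_e^j)_+$ becomes convex after adding a function with second derivative $|\ddot\chi_e^j|$. The terms $\Gamma_lm_l^2/2$ supply all of these corrections. Therefore $\phi-\sum_j\Gamma_j\|\pi^j\|^2/2$ is convex.

It follows that the maximizer in~\eqref{eq:psi} is unique, $\Psi$ is differentiable, and $q=\sum_j\pi^j$ at the maximizer. This proves (a). The same choice of $\Gamma$ shows that the summands of $\phi$ with index greater than $j$ are, in total, $\Gamma_j$-Lipschitz in each coordinate of $\pi^j$.

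\emph{Step 3: forced weights.} Let $\zeta$ and $T$ be as in (b). Let $\pi$ maximize $\Phi_\zeta$ over all of $P$, without the constraint $\sum_jm_j\geqslant J/2$.

If $\pi_e^j>\chi_e^j$, then decreasing $\pi_e^j$ raises $\Phi_\zeta$ at a rate of at least $\Gamma_j(8-5-1-1)>0$. So $\pi^j\leqslant\chi^j$ for all $j$. If $\pi_e^j<\chi_e^j$ and $T_e^+>T$, then $m_j<1$, so $\pi_e^j$ can be increased. This raises $\Phi_\zeta$ at a rate of at least $\Gamma_j(5-2-1-1)>0$. Thus
\begin{equation}\label{eq:forced}
\pi_e^j\leqslant\chi_e^j,\qquad\text{with equality whenever }T_e^+>T .
\end{equation}

\emph{Step 4: the clock never runs ahead of $T$.} We prove by induction that
\begin{equation}\label{eq:behind}
\tau_j+2\omega_j\leqslant T\qquad(0\leqslant j\leqslant J).
\end{equation}
For $j=0$ the left side is zero. Assume~\eqref{eq:behind} for some $j<J$. Since $\tau_j\geqslant-1$ for $j\geqslant1$, we have $(\tau_j,\omega_j)\in[-2,1]\times[2^{-J},1]$. Hence $\sum_e\chi_e^j=1$.

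If $m_j=1$, then $\omega_{j+1}=\omega_j/2$, and the left side of~\eqref{eq:behind} does not change. If $m_j<1$, then $\pi_e^j<\chi_e^j$ for some $e$. By~\eqref{eq:forced} and~\eqref{eq:active},
\[
T\geqslant T_e^+>\tau_j+5\omega_j\geqslant\tau_{j+1}+2\omega_{j+1}.
\]
This proves~\eqref{eq:behind}. In particular $\omega_J<1$, that is, $\sum_jm_j>J/2$. So $\pi$ is also the maximizer in~\eqref{eq:psi}.

\emph{Step 5: conclusion.} We have $0=\Phi_\zeta(0)\leqslant\Psi(\zeta)\leqslant6\sum_j\Gamma_j\leqslant12\Gamma^J$. By~\eqref{eq:forced}, each $\pi^j$ has at most four nonzero entries. If $\pi^j_e>0$, then $T_e^-<\tau_j<T$.

Finally, fix $e=(\ell,i)$. Whenever $\pi_e^j>0$, the number $\tau_j$ lies in a fixed open interval of length $2\ell$, and $\tau_{j+1}>\tau_j+\ell/2$. This can happen for at most four indices $j$, so $q_e\leqslant4$.
\end{proof}

\subsection{Amplification}

Put $\bar\alpha=\alpha/4$. We give each coordinate $i$ of $\R^d$ a release time $t_i\leqslant1$, and declare it either \emph{ordinary} or \emph{hidden}. The absolute error will conceal ordinary coordinates, and the relative error will conceal hidden ones. For $0\leqslant T<1$ let
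\[
X_T=\{x\in\R^d:\ x\leqslant0,\ \ x_i\geqslant-1\text{ whenever }t_i>T\}.
\]

\begin{definition}
Let $B\geqslant1$ and $\Sigma>0$. A convex function $F:\R^d\to\R$, nondecreasing in each coordinate, is \emph{$(B,\Sigma)$-hard} if:
\begin{enumerate}
\item[(H1)] $|F|\leqslant B$ on $X_T$ for all $0\leqslant T<1$.
\item[(H2)] There is a unit vector $y\geqslant0$ such that every subgradient $g$ of $F$, at any point, satisfies $\langle g,y\rangle\geqslant1$ and $\|g\|\leqslant B$.
\item[(H3)] For all $0\leqslant T<1$, $x\in X_T$, $g\in\partial F(x)$ and $s>0$,
\[
\sum_{\substack{i\text{ ordinary}\\ t_i>T+s}}g_i^2\leqslant\Sigma^2s^{-2/\gamma},\qquad
\sum_{\substack{i\text{ hidden}\\ t_i>T}}g_i^2\leqslant\bar\alpha^2\big(\|g\|^2-1\big).
\]
\end{enumerate}
\end{definition}

The function $F(x)=x$ on $\R$, with one ordinary coordinate released at time $1$, is $(1,1)$-hard.

\begin{lemma}\label{lem:amplify}
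If a $(B,\Sigma)$-hard function exists, then so does a $(B\exp(C_\gamma\alpha^{-\nu}),\Sigma/2)$-hard function.
\end{lemma}

\begin{proof}
Let $F$ be $(B,\Sigma)$-hard. Take $\Psi$ from Lemma~\ref{lem:clock}, with $J$ to be chosen below. Put
\[
\Lambda=\frac{16J}{\bar\alpha^2},\qquad\vartheta=\frac12\Big(\frac1\gamma+\frac12\Big),\qquad k_e=\min\{1,(\Lambda\ell_e)^{-\vartheta}\}.
\]
Call $e$ \emph{short} if $\Lambda\ell_e<1$, and \emph{long} otherwise. Since $1/\gamma<\vartheta<1/2$, summing geometric series over the dyadic scales $\ell$ gives a constant $A_\gamma$ with
\begin{equation}\label{eq:series}
1+\sum_{e\text{ long}}\frac1{\Lambda k_e^2}\leqslant1+4\sum_{\Lambda\ell\geqslant1}(\Lambda\ell)^{2\vartheta-1}\leqslant A_\gamma^2,\qquad
\sum_\ell\min\{1,(\Lambda\ell)^{-2\vartheta}\}\,\ell^{2/\gamma}\leqslant\frac{A_\gamma}{\Lambda^{2/\gamma}}.
\end{equation}

The new function has one block $x^e\in\R^d$ for each window, and one more coordinate $x_\circ$. The coordinate $x_\circ$ is hidden and is released at time $1$. Coordinate $i$ of block $e$ keeps its type and is released at time $\min\{1,T_e^-+12\ell_et_i\}$. With $c=4A_\gamma\sqrt\Lambda/J$, define
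\[
F'(x)=2Bc\,\Psi(\zeta),\qquad\zeta_e=\frac1{2B}\Big(k_eF(x^e)+\mathbf 1_{\{e\text{ short}\}}\frac{x_\circ}{\sqrt\Lambda}\Big).
\]
This function is convex and nondecreasing. With $q=\nabla\Psi(\zeta)$, its subgradients are
\[
g'=\big((b_eg^e)_e,\ b_\circ\big),\qquad b_e=ck_eq_e,\qquad b_\circ=\frac c{\sqrt\Lambda}\sum_{e\text{ short}}q_e,\qquad g^e\in\partial F(x^e).
\]
Write $b=((b_e)_e,b_\circ)$.

\emph{Property (H2).} Define $y'$ to be $y/(k_e\sqrt\Lambda)$ on long blocks, $0$ on short blocks, and $1$ on $x_\circ$. By~\eqref{eq:series}, $\|y'\|\leqslant A_\gamma$. By Lemma~\ref{lem:clock}(a),
\[
\langle g',y'\rangle\geqslant\sum_{e\text{ long}}\frac{b_e}{k_e\sqrt\Lambda}+b_\circ=\frac c{\sqrt\Lambda}\sum_eq_e\geqslant2A_\gamma .
\]
So $y'/\|y'\|$ is a suitable unit vector. The Cauchy--Schwarz inequality, applied to the second expression, also gives
\begin{equation}\label{eq:btwo}
\|b\|\geqslant2 .
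\end{equation}
Moreover, $\|g'\|\leqslant2cJB$.

\emph{Property (H1).} Let $x$ belong to the new set $X_T$. For every $e$ we have $F(x^e)\leqslant F(0)\leqslant B$. If $T_e^+>T$, then $x^e$ belongs to the old set $X_{T_e}$, where
\[
T_e=\max\Big\{0,\frac{T-T_e^-}{12\ell_e}\Big\}<1 ,
\]
and so $F(x^e)\geqslant-B$. Since $-1\leqslant x_\circ\leqslant0$, Lemma~\ref{lem:clock}(b) applies to $\zeta$. In particular, $|F'(x)|\leqslant24c\Gamma^JB$.

\emph{Hidden coordinates.} Only blocks with $T_e^+>T$ contain coordinates released after $T$. The vector $q$ has at most $4J$ nonzero entries, and $k_e=1$ on short windows. By the Cauchy--Schwarz inequality and~\eqref{eq:btwo},
\[
b_\circ^2\leqslant\frac{4J}\Lambda\|b\|^2=\frac{\bar\alpha^2}4\|b\|^2\leqslant\bar\alpha^2\big(\|b\|^2-1\big).
\]
Also $\|g^e\|\geqslant1$ for all $e$, by (H2). Hence the second sum in (H3) for $g'$ is at most
\[
\bar\alpha^2\sum_eb_e^2\big(\|g^e\|^2-1\big)+\bar\alpha^2\big(\|b\|^2-1\big)=\bar\alpha^2\big(\|g'\|^2-1\big).
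\]

\emph{Ordinary coordinates.} By Lemma~\ref{lem:clock}(b), only windows with $T_e^-\leqslant T<T_e^+$ contribute to the first sum in (H3). There are at most $12$ such windows of each scale, and each has $q_e\leqslant4$. In such a block, a coordinate released after $T+s$ has old release time greater than $T_e+s/(12\ell_e)$. By (H3) for $F$ and by~\eqref{eq:series}, the first sum for $g'$ is at most
\[
\Sigma^2s^{-2/\gamma}\sum_{T_e^-\leqslant T<T_e^+}b_e^2(12\ell_e)^{2/\gamma}\leqslant C_\gamma\frac{\Lambda^{1-2/\gamma}}{J^2}\,\Sigma^2s^{-2/\gamma}.
\]
The factor in front of $\Sigma^2s^{-2/\gamma}$ is at most
\[
C_\gamma J^{-1-2/\gamma}\alpha^{-2+4/\gamma}=C_\gamma(J\alpha^\nu)^{-1-2/\gamma}.
\]
It is at most $1/4$ for $J=\lceil C_\gamma'\alpha^{-\nu}\rceil$ with $C'_\gamma$ large enough. For this $J$, both $2cJ$ and $24c\Gamma^J$ are at most $\exp(C_\gamma\alpha^{-\nu})$, because $c\leqslant C_\gamma/\alpha$ and $\ln(1/\alpha)\leqslant\alpha^{-\nu}/\nu$.
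\end{proof}

Let $\kappa\geqslant9$. Applying Lemma~\ref{lem:amplify} exactly $\lfloor\alpha^\nu\ln(\kappa/9)/(2C_\gamma)\rfloor$ times, we obtain a $(B,\Sigma)$-hard function $F$ with
\begin{equation}\label{eq:final}
9B^2\leqslant\kappa,\qquad\Sigma^{-\gamma}\geqslant2^{-\gamma}(\kappa/9)^{c_\gamma\alpha^\nu},\qquad0\leqslant\ln(B/\Sigma)\leqslant C_\gamma\ln\kappa .
\end{equation}
This function is fixed from now on.

\subsection{Smoothing and rotation}

Put $\mu_0=1/(8B)$ and $L_0=B+\mu_0$, so that $L_0/\mu_0\leqslant\kappa$. For a matrix $U\in\R^{n\times d}$ with orthonormal columns, define
\[
\widehat F(\xi)=\min_{z\leqslant0}\Big\{\max\{F(z),-7B\}+\frac B2\|\xi-z\|^2\Big\},\qquad f_U(x)=\widehat F(U^\top x)+\frac{\mu_0}2\|x\|^2 .
\]
The function $f_U$ is $\mu_0$-strongly convex and $L_0$-smooth.

Let $\eta_0=\alpha\mu_0/(16L_0\sqrt d)$. For $x\in\R^n$, let $\xi(x)$ be the vector $U^\top x$ with all entries of absolute value at most $\eta_0\|x\|$ replaced by zero. Let $T(x)$ be the largest of $0$ and the release times of the nonzero entries of $\xi(x)$.

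\begin{lemma}\label{lem:smooth}
The minimizer of $f_U$ has norm at most $8B$. If $T=T(x)<1$, then
\[
f_U(x)-\min f_U>B .
\]
In this case, let $\widetilde g$ be the vector $\nabla\widehat F(\xi(x))$ with the hidden entries released after $T$ set to zero. Then
\begin{equation}\label{eq:masked}
\|\mu_0x+U\widetilde g-\nabla f_U(x)\|\leqslant\alpha\|\nabla f_U(x)\|,\qquad
\sum_{t_i>T}\widetilde g_i^2\leqslant B^2,\qquad
\sum_{t_i>T+s}\widetilde g_i^2\leqslant\Sigma^2s^{-2/\gamma}\quad(s>0).
\end{equation}
\end{lemma}

\begin{proof}
By (H1) and (H2), $F(-8By)\leqslant-7B$. So $\min f_U\leqslant f_U(-8BUy)\leqslant-3B$. As $f_U(x)\geqslant-7B+\mu_0\|x\|^2/2$, the minimizer has norm at most $8B$.

Let $\xi=\xi(x)$, and let $z$ attain the minimum in $\widehat F(\xi)$. The optimality condition reads
\[
\nabla\widehat F(\xi)=B(\xi-z)=g+g^+ .
\]
Here $g\geqslant0$ is a subgradient of $\max\{F,-7B\}$ at $z$, so $\|g\|\leqslant B$. The vector $g^+\geqslant0$ vanishes wherever $z_i<0$. If $\xi_i=0$, these conditions force $g_i^+=0$ and $z_i=-g_i/B\geqslant-1$. Hence $z\in X_T$, and (H1) gives $F(z)\geqslant-B$. We conclude that
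\[
g\in\partial F(z),\qquad\widehat F(\xi)\geqslant-B,\qquad\|\nabla\widehat F(\xi)\|\geqslant\|g\|\geqslant1 .
\]
Also $\nabla\widehat F(\xi)$ agrees with $g$ on the coordinates released after $T$. With (H2) and (H3), this gives the last two bounds in~\eqref{eq:masked}, as well as $\|\widetilde g-\nabla\widehat F(\xi)\|\leqslant\bar\alpha\|\nabla\widehat F(\xi)\|$.

The same argument at $\xi=0$ shows that $\|\nabla\widehat F(0)\|\leqslant B$, so $\|\nabla\widehat F(\xi)\|\leqslant B(1+\|x\|)$. Since $\|U^\top x-\xi\|\leqslant\alpha\mu_0\|x\|/(16L_0)$, convexity gives
\[
f_U(x)\geqslant-B-\frac{\mu_0}{16}\big(\|x\|+\|x\|^2\big)+\frac{\mu_0}2\|x\|^2>-2B .
\]
This proves the bound on the residual.

It remains to prove the first bound in~\eqref{eq:masked}. Let $x'=x+U(\xi-U^\top x)$, so that $U^\top x'=\xi$. By convexity, $\langle\nabla\widehat F(\xi),\xi\rangle\geqslant\widehat F(\xi)-\widehat F(0)\geqslant-2B$. Therefore
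\[
\|\nabla f_U(x')\|^2\geqslant\|\nabla\widehat F(\xi)\|^2-\tfrac12+\mu_0^2\|x'\|^2\geqslant\tfrac12\|\nabla\widehat F(\xi)\|^2+\mu_0^2\|x'\|^2 .
\]
As $\|x\|\leqslant2\|x'\|$, we get $L_0\|x-x'\|\leqslant\frac\alpha8\|\nabla f_U(x')\|$. In particular, $\|\nabla f_U(x')\|\leqslant2\|\nabla f_U(x)\|$. The error in question is thus at most
\[
\bar\alpha\|\nabla\widehat F(\xi)\|+B\|x-x'\|\leqslant\Big(\frac{\sqrt2}4+\frac18\Big)\alpha\|\nabla f_U(x')\|\leqslant\alpha\|\nabla f_U(x)\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $x^0=0$. We first treat the parameters $\mu=\mu_0$ and $\eps=B$.

\emph{The oracle.} At $(x,\delta)$, return $\nabla f_U(x)$ if $T(x)=1$. Otherwise take $\widetilde g$ from Lemma~\ref{lem:smooth}, and set to zero its entries released after $T(x)+(\Sigma/\delta)^\gamma$. Call the result $\widetilde g_\delta$, and return $\mu_0x+U\widetilde g_\delta$. By~\eqref{eq:masked}, the removed entries have norm at most $\delta$, so~\eqref{eq:error} holds.

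\emph{Disclosed information.} Draw $U$ uniformly at random, and fix the random seed of the method. Denote its calls by $(x^k,\delta_k)$, and treat its output as one further query of price zero. Put
\[
T_k=\Sigma^\gamma\sum_{l\leqslant k}\delta_l^{-\gamma}.
\]
After $k\geqslant0$ calls, disclose the vectors $U^\top x^1,\dots,U^\top x^k$ and all columns of $U$ with $t_i\leqslant T_k$. Call the query $x^k$ \emph{regular} if $T(x^k)\leqslant T_{k-1}$, and stop the process at the first irregular query. The answer to a regular query, including the exact function value, is determined by the disclosed information.

\emph{All queries are regular with probability at least $7/8$.} Let $\mathcal W_k$ be the span of the first $k$ queries and of the columns disclosed after them. If an orthogonal map $O$ fixes $\mathcal W_k$ pointwise, then $OU$ produces the same disclosed information as $U$. So, given that information, the law of $U$ is invariant under all such maps.

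Let $o_{k+1}$ be the normalized component of $x^{k+1}$ orthogonal to $\mathcal W_k$. Set $o_{k+1}=0$ if this component vanishes or the process has stopped. By the invariance,
\[
\E\|U^\top o_{k+1}\|^2\leqslant\frac d{n-N-d}.
\]
For large $n$, Markov's inequality gives $\sum_k\|U^\top o_k\|^2\leqslant\eta_0^2/4$ with probability at least $7/8$.

On this event, write $x^k=v+v'$, where $v\in\operatorname{span}(o_1,\dots,o_k)$ and $v'$ is a combination of the columns disclosed before call $k$. The nonzero $o_l$ are orthonormal, so $\|U^\top v\|\leqslant\eta_0\|v\|/2$. Consequently,
\[
\|x^k\|\geqslant\|v-UU^\top v\|\geqslant\|v\|/2 .
\]
Every undisclosed column is orthogonal to $v'$, so its inner product with $x^k$ is at most $\eta_0\|x^k\|$ in absolute value. Hence $x^k$ is regular.

\emph{Conclusion.} If all queries are regular and the total price is less than $\Sigma^{-\gamma}$, then $T(\widehat x)<1$. By Lemma~\ref{lem:smooth}, the residual then exceeds $B$. Averaging over the seed gives a fixed $U$ for which the required alternative holds with probability at least $7/8$.

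For general parameters, put $\lambda=\sqrt{8\mu\eps}$ and use
\begin{equation}\label{eq:scale}
f(x)=\frac{\lambda^2\mu_0}\mu\,f_U\Big(\frac{\mu x}{\lambda\mu_0}\Big).
\end{equation}
This function satisfies~\eqref{eq:class}. The residual $B$ becomes $\eps$, and the radius $8B$ becomes $\sqrt{8\eps/\mu}$. Gradients and tolerances are multiplied by $\lambda$. The price threshold becomes $(\lambda\Sigma)^{-\gamma}$, which by~\eqref{eq:final} is at least~\eqref{eq:lower}.
\end{proof}

\section{Proofs for heavy-tailed noise}\label{app:heavy}

\begin{proof}[Proof of Theorem~\ref{th:heavy}(i)]
We simulate a call of tolerance $\delta$ by a median-of-means estimate~\cite{ny}. By symmetrization and $p\leqslant2$, the mean of $S$ samples deviates from $\E G(x)$ by a vector with $p$-th moment at most $4\sigma^pS^{1-p}$.

Take three independent such means, and return a member of the closest pair. Let $\varrho$ be the second largest of the three deviation norms. The closest pair is at distance at most $2\varrho$ and contains one of the two best means. So the returned deviation has norm at most $3\varrho$. Moreover,
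\[
\mathbb P(\varrho>t)\leqslant3\big(4\sigma^pS^{1-p}t^{-p}\big)^2 .
\]
Since $2p>2$, integration gives $\E\varrho^2\leqslant C_\gamma\sigma^2S^{-2/\gamma}$. Thus $3+C_\gamma(\sigma/\delta_l)^\gamma$ samples give an answer with $\|e_l\|\leqslant\alpha\|g_l\|+d_l$ and $\E d_l^2\leqslant\delta_l^2$.

Run Algorithm~\ref{alg} with these answers and $K=\lfloor c_0/\alpha^2\rfloor$. Lemma~\ref{lem:round} holds for every realization, and in round $k$ we have $A^2H^2K\,\E\Delta^2\leqslant r_k^2$. By Minkowski's inequality and induction, $\E\|x^k-x^*\|^2\leqslant r_k^2$. Hence $\E f(\widehat x)-f^*\leqslant\eps$. The number of samples is at most $C_\gamma\sigma^\gamma$ times the price~\eqref{eq:upper}, plus three times the number of calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:heavy}(ii)]
We use $f_U$ and reveal coordinates at random, following the idea of~\cite{arjevani}. By the scaling~\eqref{eq:scale}, it suffices to work with $\mu=\mu_0$, $\eps=B$ and the noise level $\sigma_0=\sigma/\lambda$. Put
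\[
k=\lceil\gamma\log_2(B/\Sigma)\rceil,\qquad s=2(2k+2)^{1/(p-1)}(\Sigma/\sigma_0)^\gamma .
\]

If $T(x)=1$, return the exact gradient. Otherwise let $T=T(x)$, and split the vector of Lemma~\ref{lem:smooth} as $\widetilde g=g^-+\sum_{j=0}^kg^j$. Here $g^-$ contains the entries with $t_i\leqslant T$. For $j<k$, the vector $g^j$ contains the entries with $2^{-j-1}<t_i-T\leqslant2^{-j}$, and $g^k$ contains the rest. By~\eqref{eq:masked} and the choice of $k$, we have $\|g^j\|\leqslant\Sigma2^{(j+1)/\gamma}$ for all $j\leqslant k$.

Let $b_j$ be independent Bernoulli variables with means $\pi_j=\min\{1,2^js\}$, and return
\[
G(x)=\mu_0x+U\Big(g^-+\sum_j\frac{b_j}{\pi_j}g^j\Big).
\]
The bias condition in~\eqref{eq:stoch} is the first bound in~\eqref{eq:masked}. The vectors $g^j$ are orthogonal, $p\leqslant2$ and $p/\gamma=p-1$. Hence
\[
\E\|G(x)-\E G(x)\|^p\leqslant\sum_{j:\,\pi_j<1}2\pi_j^{1-p}\|g^j\|^p\leqslant(2k+2)\Sigma^p(2/s)^{p-1}=\sigma_0^p .
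\]

Now repeat the proof of Theorem~\ref{th:lower}, including the Bernoulli variables in the seed. At each call, advance the disclosure time by $\sum_jb_j2^{-j}$. Answers to regular queries are again determined by the disclosed information, so all queries are regular with probability at least $7/8$.

The expected advance per call is at most $(k+1)s$. If the method uses at most $1/(8(k+1)s)$ samples, the disclosure time stays below $1$ with probability at least $7/8$. The residual then exceeds $B$ with probability at least $3/4$. Finally,
\[
\frac1{8(k+1)s}\geqslant c_\gamma(k+1)^{-\gamma}\Big(\frac{\sigma_0}\Sigma\Big)^\gamma ,
\]
and~\eqref{eq:final} turns this into the stated number of samples.
\end{proof}

\end{document}
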